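# Sample Memorization in Double-Optimistic Learning: A Tight Regret Lower Bound for COLD

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far tuning can improve COLD, the algorithm of Huang and Liu (2026) for maximizing a reward-to-cost ratio in multi-task linear Markov decision processes. Its stated regret bound is $\tilde{\mathcal O}(\sqrt{Md^3H^3T})$ for $M$ task types, feature dimension $d$, horizon $H$, and $T=KH$ steps. The factor $d^{3/2}$ comes from a confidence radius of order $dH$, which is chosen to satisfy a covering argument. We prove that COLD needs a radius of this order. With a smaller one, its policy can recognize the states in its own training sample, and the separate clipping of reward and cost then causes linear regret. As a result, COLD has worst-case regret $\Omega(\sqrt{Md^3HT})$ for every fixed radius and softmax temperature, even if its Lyapunov layer is replaced by any other rule for pricing cost. The original analysis matches this bound up to a logarithm once a discarded factor $1/H$ is retained. The result holds with four actions, rewards in $[0,1]$, costs in $[1,4]$, ridge parameter one, $H\ge3$, $d$ above an absolute constant, and $K$ above a fixed polynomial in $MdH$. It concerns this family of algorithms and is not a minimax bound.

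## 1 Introduction

In online scheduling with multi-stage tasks, each arriving task is an episodic Markov decision process (MDP), and the scheduler maximizes total reward divided by total cost (Xu et al., 2025). Huang and Liu (2026) obtained $\sqrt T$ regret for this problem under linear function approximation. Their algorithm, COLD, has two layers. A Lyapunov layer sets a price for cost. A *double-optimistic planner* estimates reward from above and cost from below, clips each estimate to its feasible range, and applies a softmax to their price-weighted difference.

The analysis uses a confidence radius $\beta\approx dH$, although $\tilde{\mathcal O}(\sqrt dH)$ suffices to estimate the Bellman backup of one fixed function. The extra factor pays for covering the $d^2$ entries of the Gram matrix on which the learned values depend. The experiments in that paper use much smaller radii. It is therefore natural to suspect that the factor $d^{3/2}$ in the regret is an artifact of the proof.

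A counterexample must overcome two difficulties. The first is *overfitting*: the algorithm must actually store about $d^2$ samples in its value estimates, in a way that harms its decisions. The second is *price variation*: the price keeps moving, and an action avoided at one price may be explored at another, which would repair the error.

The closest prior result we know is that of Hamidi and Bayati (2020), who show that linear Thompson sampling can suffer linear regret without variance inflation. Their examples are bandits and involve no learned continuation values. Our contributions are:

**Instance design.** We construct a four-action linear MDP on which the planner records $\Theta(d^2)$ sampled states in its Gram matrix and later recognizes them by comparing two bonuses. This biases the reward and cost estimates in a direction that leaves their weighted difference almost unchanged. Clipping then corrects only the cost, so an optimal action appears suboptimal. After polynomially many plays, that action is rejected at every price.

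**Theoretical analysis.** In the parameter range stated in the abstract, we show that optimally tuned COLD has worst-case regret $\tilde\Theta(\sqrt{Md^3HT})$. Thus the published bound can be lowered by a factor $H$, and by no further polynomial factor. The lower bound holds for every price rule, so it also applies when the same planner is combined with a dual update for a constrained MDP.

## 2 Related work

**Reward and cost in online learning.** Neely (2021, 2025) developed stochastic-approximation and virtual-queue methods for renewal systems with ratio objectives. Xu et al. (2025) treated tabular multi-stage tasks, and Huang and Liu (2026) treated linear ones. Their planner builds on LSVI-UCB (Jin et al., 2020). Two separately clipped estimates combined by a softmax appear earlier in Ghosh et al. (2022), who prove $\tilde{\mathcal O}(\sqrt{d^3H^3T})$ regret and violation for linear constrained MDPs. These analyses of linear MDPs show that a radius of order $dH$ is sufficient up to logarithms, but do not show that it is necessary.

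**Lower bounds for particular algorithms.** For ordinary linear MDPs, other algorithms attain leading regret terms that are linear in $d$ (He et al., 2023). We therefore look for the cause of $d^{3/2}$ in the planner. Besides Hamidi and Bayati (2020), Zhang et al. (2026) prove a gap-dependent lower bound of order $d^2H^3/\Delta_{\min}$ for a class of algorithms with ellipsoidal bonuses. Their bound measures the cost of exploration, and our argument for large radii is of that familiar kind. The new part is the failure of every smaller radius. Detecting sample membership from aggregate statistics is an idea from privacy (Homer et al., 2008), and fitted solutions that distinguish their sample from fresh data underlie lower bounds on generalization (Feldman, 2016).

## 3 Preliminaries

**Multi-task linear Markov decision processes.** Each of $K$ episodes draws a type $m\in[M]$ and an initial state, independently from a fixed law, and lasts $H$ stages. There are four actions and a known feature map $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|_2\le1$. For each type and stage,

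$$\mathbb P_h(\cdot\mid m,s,a)=\langle\phi(s,a),\mu_h(m,\cdot)\rangle,\quad r_h=\langle\phi,\theta_{r,h}(m)\rangle\in[0,1],\quad c_h=\langle\phi,\theta_{c,h}(m)\rangle\in[1,4].$$

The vectors $\theta_{r,h}(m)$ and $\theta_{c,h}(m)$, and the vector of total variation norms of $\mu_h(m,\cdot)$, have Euclidean norm at most $\sqrt d$. We call this class $\mathfrak M(M,d,H)$. Its members satisfy Assumptions 1 and 2 of Huang and Liu (2026).

Let $V_k$ and $W_k$ be the expected total reward and cost of episode $k$. Let $\theta^\star$ be the best ratio of expected reward to expected cost over policies. The regret is

$$\mathcal R(K)=K\Big(\theta^\star-\frac{\sum_kV_k}{\sum_kW_k}\Big).$$

**The double-optimistic planner.** We write rewards and costs as pairs and set $o=(1,-1)$. The planner has a fixed radius $\beta\ge0$ and a fixed inverse temperature $\tau\in(0,\infty]$, both of which may depend on $M,d,H,K$. In each episode it receives a price $\vartheta\ge0$.

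Let $\ell$ index the past stage-$h$ samples of the current type, and let $\Lambda_h=I+\sum_\ell\phi_\ell\phi_\ell^\top$. Starting from $Y_{H+1}=0$, the planner computes

$$\begin{aligned}
U_h(s,a)&=\sum_\ell\big(\phi(s,a)^\top\Lambda_h^{-1}\phi_\ell\big)\big[(r_\ell,c_\ell)+Y_{h+1}(s'_\ell)\big]+\beta\|\phi(s,a)\|_{\Lambda_h^{-1}}\,o,\\
X_h(s,a)&=(\hat Q_h,\check C_h)(s,a)=\operatorname{clip}_h U_h(s,a),\\
\pi_h(a\mid s)&\propto\exp\big(\tau[\hat Q_h-\vartheta\check C_h](s,a)\big),\qquad Y_h(s)=\sum_a\pi_h(a\mid s)X_h(s,a).
\end{aligned}\tag{1}$$

Here $\operatorname{clip}_h$ is the coordinatewise projection onto $(H-h+1)\cdot([0,1]\times[1,4])$. For $\tau=\infty$ the policy is uniform over the maximizers.

A *price rule* is any nonanticipating way of choosing the price at the start of each episode. It may be randomized and may know the instance. COLD with ridge parameter $\lambda=1$ is (1) with $\tau=\eta v$ and $\vartheta=J_k/v$, where $J_k$ is its virtual queue. Its prescribed parameters give $\tau=H^2K$.

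## 4 Instance design

Fix $H\ge3$ and $d$ above a large absolute constant. Set

$$G=H-2,\qquad q=\lfloor d/4\rfloor,\qquad n=\lfloor q^2/10\rfloor,\qquad \epsilon=(dH)^{-C_0},$$

where $C_0$ is a large absolute integer. The instance targets a radius satisfying

$$1/10\le\beta\le G\sqrt n/1000.\tag{2}$$

We write $O_*(x)$ for a quantity of norm at most $(dH)^{C'}x$, where $C'$ is absolute and independent of $C_0$. We choose $C_0$ last, so that one extra power of $\epsilon$ dominates each such factor.

Define the direction $D=(1/4,1)$, the function $B(t)=\beta\epsilon/\sqrt{4+t\epsilon^2}$, and

$$\begin{gathered}
t_-=\Big\lfloor\frac{5n}{4\epsilon^2}\Big\rfloor,\quad t_+=t_-+\Big\lfloor\frac1{100\epsilon^2}\Big\rfloor,\quad \omega_1=\frac{B(t_-)+B(t_+)}2,\quad\omega_3=\frac{B(n-1)+B(n)}2,\\
\kappa=\frac{\beta\epsilon^{10}}{4\sqrt2},\qquad L=\epsilon^{11},\qquad\zeta=\frac{LG}{100},\qquad t_*=\frac n{L^2}.
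\end{gathered}$$

We specify $\psi=2\phi$. Each coordinate carries a reward-cost pair, called its payoff, and a signed measure. An action's payoff and transition law are the linear combinations given by $\psi$. The model is the same at every stage, and only one task type arrives.

**Tracks.** There are ten tracks. Track $b$ has a state $u_b$ and a coordinate $e_b$, which carries the measure $\delta_{u_b}$ and the following payoff $P_b$.

| Track | Payoff $P_b$ |
|---|---|
| $\mathsf N$ (neutral) | $2D$ |
| $\mathsf S$ (sample) | $2D-\omega_1o/H$ |
| $\mathsf W_\pm$ (write) | $(2\pm\frac12)D-\omega_3o/G$ |
| $\mathsf R_\pm$ (read) | $(2\pm\frac12)D\mp\kappa o/(4G)$ |
| $\mathsf F$ (floor) | $D$ |
| $\mathsf E_\pm$ (exit) | $\big((H+1\pm\frac12)D-\zeta o\big)/H$ |
| $\mathsf B$ (ballast) | $2D+\omega_0o$ |

Lemma 3 chooses $\omega_0=O_*(\epsilon)$ so that $\theta^\star=1/4$.

**Other coordinates.** The remaining states are $x_1,x_2,x_*,y_1,y_2,y_*$ and the *cells* $(i,j)\in[q]^2$. The gate coordinate $e_*$ carries payoff $2D$ and measure $\delta_{y_*}$. The following *auxiliary* coordinates have zero payoff:

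- $f_g$ carries $\epsilon(\delta_{y_g}-\delta_{u_{\mathsf S}})$, for $g=1,2$;
- $p_1$ and $p_2$ each carry $\mathrm{Unif}([q]^2)-\delta_{u_{\mathsf N}}$;
- $f_3$, $\mathrm{row}_i$, and $\mathrm{col}_j$ carry the zero measure, for $i,j\in[q]$.

This uses $16+2q\le d$ coordinates. The rest are unused.

**Actions.** A state with fewer than four listed actions repeats them.

| State | Action | Feature $\psi$ | Next state |
|---|---|---|---|
| $u_b$ | | $e_b$ | $u_b$ |
| $x_g$ | sample | $e_{\mathsf S}+\epsilon f_g$ | $y_g$ with probability $\epsilon^2$, else $u_{\mathsf S}$ |
| $x_g$ | stop | $e_{\mathsf N}$ | $u_{\mathsf N}$ |
| $y_g$ | | $e_{\mathsf N}+p_g$ | a uniform cell |
| $(i,j)$ | write$\pm$ | $e_{\mathsf W_\pm}+\epsilon f_3+\epsilon^3(\mathrm{row}_i+\mathrm{col}_j)$ | $u_{\mathsf W_\pm}$ |
| $(i,j)$ | read$\pm$ | $e_{\mathsf R_\pm}+\epsilon^4(\mathrm{row}_i\mp\mathrm{col}_j)$ | $u_{\mathsf R_\pm}$ |
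| $x_*$ | gate | $e_*$ | $y_*$ |
| $x_*$ | exit$\pm$ | $e_{\mathsf E_\pm}$ | $u_{\mathsf E_\pm}$ |
| $y_*$ | | $e_{\mathsf F}+L(p_2-p_1)$ | $u_{\mathsf F}$ |

The initial state is $x_1$, $x_2$, or $x_*$ with probability $\epsilon^{100}$, $\epsilon^{103}$, or $\epsilon^{106}$, respectively. Otherwise it is a uniformly random track state. Hence the $x$ states occur only at stage 1, the $y$ states only at stage 2, and the cells only at stage 3.

## 5 Main results and proof sketch

Below, $c,c_0,C,C_1,d_0$ are positive absolute constants.

**Theorem 1.** *Let $M\ge1$, $d\ge d_0$, $H\ge3$, and $K\ge(MdH)^C$. For every $\beta\ge0$ and $\tau\in(0,\infty]$, there is an instance in $\mathfrak M(M,d,H)$ on which the planner (1), under every price rule, has*

$$\mathcal R(K)\ge c\sqrt{Md^3HT}.$$

The main step is the following failure of small radii.

**Theorem 2.** *Let $M\ge1$, $d\ge d_0$, $H\ge3$, and $0\le\beta\le c_0dH$. There is an instance in $\mathfrak M(M,d,H)$ such that, for every $K\ge(dH)^{C_1}$, every $\tau\ge K^{1/4}$, and every price rule, the planner (1) has*

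$$\mathcal R(K)\ge K/(dH)^{C_1}.$$

The polynomial dependence on $d$ is essential. A failure caused by an exponentially unlikely sample would not affect the regret at polynomial horizons. On the instance of Section 4, the failure has probability at least $0.9$.

**Corollary 1.** *In the range of Theorem 1, COLD with $\lambda=1$ satisfies*

$$c\sqrt{Md^3HT}\le\inf_{\beta,\eta,v}\ \sup_{\mathfrak M(M,d,H)}\mathcal R(K)\le\mathcal O\big(\sqrt{Md^3HT}\,\log(MdT)\big).$$

The upper bound is Huang and Liu's argument with its last division by the episode cost retained.

**Corollary 2.** *In the range of Theorem 1 with $M=1$, for every $\beta$ and $\tau$ there are an instance and a feasible budget $\bar c$ with the following property. If $V^\star$ is the largest expected episode reward subject to expected episode cost at most $\bar c$, then the planner (1), under every price rule, has*

$$\sum_k(V^\star-V_k)+\Big[\sum_k(W_k-\bar c)\Big]_+\ge c\sqrt{d^3H^3T}.$$

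This is the rate in the upper bound of Ghosh et al. (2022). Their algorithm clips at $H$ at every stage, rather than at the remaining horizon, so Corollary 2 does not cover it verbatim.

### 5.1 Proof sketch of Theorem 1

Elementary instances handle a large radius, a very small radius, and a nearly uniform softmax. In the remaining case, the initial probabilities in Section 4 divide the run into four phases.

First, the planner learns the tracks almost exactly. Second, it samples $\Theta(n)$ cells through $y_1$ and writes the first $n$ into its Gram matrix. Third, it samples $\Theta(n)$ further cells through $y_2$ without writing. Sampling and writing stop when their bonuses fall below the penalties $\omega_1$ and $\omega_3$.

In the fourth phase, $x_*$ begins to appear. At prices near $1/4$, the planner chooses read$+$ at written cells and read$-$ elsewhere. The samples from $y_1$ and $y_2$ then have average values that differ by $\Theta(H)D$, although they come from the same distribution. This shifts the estimate at $y_*$ by $-\Theta(LH)D$, while its bonus is only $O(L\beta/d)$.

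The shift is harmless until it is clipped, because $D$ has zero net value at price $1/4$. But the true cost from $y_*$ is the smallest possible. Clipping restores the cost estimate and leaves the reward estimate too low, so the optimal gate action loses to an exit. At prices away from $1/4$, one of the exits wins anyway. The gate is therefore abandoned, and no further data correct its estimate.

## 6 Conclusion

With ridge parameter one and a sufficiently large polynomial number of episodes, we determined the optimally tuned worst-case regret of COLD in $M$, $d$, $H$, and $T$, up to a logarithm. The cost of the covering argument is incurred by the algorithm itself, already with four actions and three stages. No change to the Lyapunov layer removes it.

**Beyond separate clipping.** Our example relies on clipping reward and cost separately, so it gives no lower bound for planners that clip only the combined score. We have not treated time-varying radii or other ridge parameters. The exponents in our construction are large and unoptimized, so the result limits worst-case guarantees and does not predict behavior at typical experimental sizes.

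## A Roadmap of the proof

- Appendix B expresses regret through action gaps and treats the elementary cases.
- Appendix C computes the planner's estimates on the instance of Section 4.
- Appendix D shows that the gate is rejected at every price.
- Appendix E shows that the required history is likely and completes the proofs.

Appendices C and D are deterministic, and their error bounds are uniform in the price.

## B Regret decomposition and elementary instances

Let $\mathrm{gap}_h(m,s,a)\ge0$ be the optimal value minus the optimal action value for the scalar reward $r-\theta^\star c$. The next lemma is the standard transformation of Dinkelbach (1967).

**Lemma 1 (Regret and gaps).** *The quantity $\mathcal G=\sum_k(\theta^\star W_k-V_k)$ equals the expected sum of the gaps of all played actions, and $\mathcal G/(4H)\le\mathcal R(K)\le\mathcal G/H$.*

*Proof.* By the definition of $\theta^\star$, the optimal value for $r-\theta^\star c$, averaged over the type and initial state, is zero. Telescoping the Bellman equation in each episode gives the first claim. The second follows from $\mathcal R(K)=K\mathcal G/\sum_kW_k$ and $H\le W_k\le4H$. □

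**Lemma 2 (Elementary instances).** *Let $d\ge2$, and let $K/(Md)$ exceed a large absolute constant. In each case below, there is an instance on which the bound holds for every price rule.*

1. *If $\beta\ge4H$, then $\mathcal R(K)=\Omega(\min\{K,\beta\sqrt{MdK}\})$.*
2. *If $\tau<\infty$, then $\mathcal R(K)=\Omega(K\min\{1,1/\tau\}/H)$.*
3. *If $\beta\le1/10$ and $\tau\ge K^{1/4}$, then $\mathcal R(K)=\Omega(K/H)$. This instance does not depend on $K$ or $\tau$, and only requires $K$ to exceed an absolute constant.*

*Proof.* For parts 1 and 2, take $S=\lfloor d/2\rfloor$ absorbing states and $M$ identical types, with type and initial state uniform. Each state has two copies of a good action with reward $\Delta$ and two copies of a bad action with reward $0$. Their features are $2S$ distinct basis vectors, and all costs are $1$. Backward induction gives $\check C_h\equiv H-h+1$, so the price has no effect.

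Fix a type, state, and stage. Let $n_{\rm g},n_{\rm b}$ count past good and bad plays, and put $x_a=(1+n_a)^{-1/2}$. If $V\in[0,H]$ is the estimated continuation reward, the unclipped reward estimate is $\tilde Q_a=(1-x_a^2)(r_a+V)+\beta x_a$. Call a visit *unbalanced* if $n_{\rm g}+1\ge4(n_{\rm b}+1)$. At such a visit,

$$\tilde Q_{\rm b}-\tilde Q_{\rm g}\ge(x_{\rm b}-x_{\rm g})(\beta-2V)-\Delta,\qquad x_{\rm b}-x_{\rm g}\ge x_{\rm b}/2.\tag{3}$$

Consider the first $t=\lfloor K/(2MS)\rfloor$ visits. In part 1, choose $\Delta=\min\{1,\beta/(4\sqrt t)\}$. Then (3) gives $\tilde Q_{\rm b}\ge\tilde Q_{\rm g}$ at every stage. In part 2, choose $\Delta=\min\{1,1/\tau\}$ and consider only stage $H$, where $V=0$ and $\tilde Q_{\rm b}\ge\tilde Q_{\rm g}-1/\tau$. Clipping is monotone and 1-Lipschitz. In both cases, an unbalanced visit therefore plays a bad action with probability at least $1/4$.

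Generate these choices from independent uniform variables, so that an unbalanced visit is bad whenever its variable is below $1/4$. By Chebyshev's inequality, with probability at least $1/2$ there are at least $t$ visits and at least $t/16$ of the variables with indices in $(t/2,t]$ are below $1/4$. On this event there are at least $t/16$ bad plays. Otherwise every visit in $(t/2,t]$ would be unbalanced, which gives a contradiction.

Each bad play has gap $\Delta$. Summing over the $MS$ pairs, and in part 1 over all $H$ stages, Lemma 1 proves both claims.

For part 3, use one arriving type and one state, with rewards $1$ and $1/2$. With probability $1/2$, the first action at stage $H$ is bad. Until a good action is played there, the reward estimates satisfy $\hat Q_{\rm b}\ge1/4$ and $\hat Q_{\rm g}=\beta\le1/10$. The conditional probability of ever playing a good action there is at most $Ke^{-\tau/7}\le1/2$. Lemma 1 completes the proof. □

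## C Estimates on the hard instance

From now on, consider the instance of Section 4 under (2).

### C.1 Validity and calibration

**Lemma 3 (Validity).** *For a suitable $\omega_0=O_*(\epsilon)$, the instance belongs to $\mathfrak M(M,d,H)$ and has $\theta^\star=1/4$. Each exit at $x_*$ has gap $5\zeta/4$.*

*Proof.* Under the scalar reward $r-c/4$, the pair $D$ is worth $0$ and $o$ is worth $5/4$. Every initial state other than $u_{\mathsf B}$ therefore has optimal value $O_*(\epsilon)$, independent of $\omega_0$. The state $u_{\mathsf B}$ has value $5H\omega_0/4$ and initial probability at least $1/11$. Choose $\omega_0$ so that the average optimal value is zero. Then $\theta^\star=1/4$. At $x_*$ the gate has value $0$, and each exit has value $-5\zeta/4$.

All listed transitions are probability measures, all action payoffs lie in $[0,1]\times[1,4]$, and $\|\phi\|\le1$. Each parameter vector for $\phi=\psi/2$, including the vector of total variations, has at most 15 nonzero entries of size at most 8. Its norm is thus at most $\sqrt d$. □

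Let $n_g$ be the number of past visits to $y_g$. Call the history before an episode *regular* if:

- each $u_b$ has been the initial state at least $\epsilon^{-90}$ times;
- for $g=1,2$, sample has been played at most $t_+$ times at $x_g$, and $n_g\le3n/2$;
- there have been at most $n$ writes and at most $t_*$ gate plays.

Using $\psi$ in (1) amounts to replacing the ridge matrix $I$ by $4I$. The gate coordinate forms a separate diagonal block of the Gram matrix. Every other sample has feature $e_{b_\ell}+\chi_\ell$, where $\chi_\ell$ is its auxiliary part. At stage $h$, define

$$\Gamma=4I+\sum_\ell\chi_\ell\chi_\ell^\top,\qquad\rho_\ell=Y_{h+1}(s'_\ell)-Y_{h+1}(u_{b_\ell}).$$

**Lemma 4 (Calibration).** *After a regular history, every action with feature $e_b+\chi$ satisfies*

$$U_h=(H-h+1)P_b+\sum_\ell(\chi^\top\Gamma^{-1}\chi_\ell)\rho_\ell+\beta\|\chi\|_{\Gamma^{-1}}\,o+O_*(\epsilon^{21}).\tag{4}$$

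*Moreover, $Y_h(u_b)=(H-h+1)P_b+O_*(\epsilon^{21})$.*

*Proof.* At each stage, at most $\max\{2t_+,3n+t_*\}\le\epsilon^{-23}$ samples have $\chi_\ell\ne0$. Write the Gram matrix on the track and auxiliary coordinates as

$$\Lambda=\begin{pmatrix}\Lambda_0&E\\E^\top&\Gamma\end{pmatrix},\qquad\|E\|\le\epsilon^{-23}.$$

Since $\Lambda\succeq\operatorname{diag}(\epsilon^{-90}I,0)$, the Schur complement $\Sigma=\Lambda_0-E\Gamma^{-1}E^\top$ satisfies $\Sigma\succeq\epsilon^{-90}I$. With $Z=(I,-E\Gamma^{-1})$, block inversion gives

$$\big\|\Lambda^{-1}-\operatorname{diag}(0,\Gamma^{-1})\big\|=\|Z^\top\Sigma^{-1}Z\|\le\epsilon^{44}.\tag{5}$$

Let $\bar w$ be the two-column matrix with row $P_b+Y_{h+1}(u_b)$ for each track $b$ and zero auxiliary rows. The regression target of sample $\ell$ is $\bar w^\top\psi_\ell+\rho_\ell$. Hence the fitted coefficients are

$$\bar w+\Lambda^{-1}\Big(\sum_\ell\psi_\ell\rho_\ell^\top-4\bar w\Big).$$

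The bracket is $O_*(\epsilon^{-23})$, because $\rho_\ell=O(H)$ and $\rho_\ell=0$ whenever $\chi_\ell=0$. By (5), replacing $\Lambda^{-1}$ by $\operatorname{diag}(0,\Gamma^{-1})$ changes a prediction by $O_*(\epsilon^{21})$ and a bonus by $O_*(\epsilon^{22})$. This proves (4) with $P_b+Y_{h+1}(u_b)$ as its first term.

Now take $\chi=0$. Clipping is 1-Lipschitz and fixes $(H-h+1)P_b$, so the errors add over at most $H$ stages. This gives the formula for $Y_h(u_b)$, and then (4). □

### C.2 Sampling, writing, and reading

Define the *score* of a pair by

$$\sigma(r,c)=\frac{r-\vartheta c}{1+\vartheta},\qquad z=\sigma(D).$$

Then $\sigma(o)=1$ and $|\sigma(X)|\le\|X\|_\infty$ at every price. The score of an action is $\sigma(X_h(s,a))$.

A set of actions is *preferred* if every action outside it scores at least $\epsilon^{12}$ below the best action. We assume from now on that $K\ge\epsilon^{-130}$ and $\tau\ge K^{1/4}$. Since $\pi_h\propto\exp(\tau(1+\vartheta)\sigma(X_h))$, the policy gives the complement of a preferred set probability at most

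$$4e^{-\tau\epsilon^{12}}\le4e^{-K^{1/7}}\le K^{-2}.\tag{6}$$

**Lemma 5 (Sampling stops).** *After a regular history with $t$ sample plays at $x_g$, sample is preferred if $t\le t_-$, and stop is preferred if $t=t_+$.*

*Proof.* At stage 1, $\Gamma$ is diagonal and its $f_g$ entry is $4+t\epsilon^2$. Only $n_g\le3n/2$ of these $t$ samples can have a nonzero residual $\rho_\ell$. Thus (4) gives

$$U_1(\text{sample})=2HD+(B(t)-\omega_1)o+O_*(\epsilon^2),\qquad U_1(\text{stop})=2HD+O_*(\epsilon^{21}).$$

Neither estimate is clipped. The function $B$ is decreasing, and $B(t_-)-\omega_1=\omega_1-B(t_+)=\Omega(\beta\epsilon n^{-3/2})$. This margin dominates both errors. □

**Lemma 6 (Memorization).** *Consider a regular history with $t$ writes, of which $N_{ij}$ were made at cell $(i,j)$. At every cell, the write actions are preferred if $t<n$, and the read actions are preferred if $t=n$. If $t=n$ and $|z|\le\kappa/(4G)$, then*

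$$Y_3(i,j)=G\big(\tfrac32+\mathbf 1\{N_{ij}\ge1\}\big)D+O_*(\epsilon).\tag{7}$$

*Proof.* At stage 3 all residuals $\rho_\ell$ vanish, and at most $3n$ samples have an auxiliary part. For $F=\Gamma-4I$ we have the identity $\Gamma^{-1}=\frac14I-\frac1{16}F+\frac1{16}F\Gamma^{-1}F$. Therefore

$$\|\chi\|_{\Gamma^{-1}}^2=\tfrac14\|\chi\|^2-\tfrac1{16}\sum_\ell\langle\chi,\chi_\ell\rangle^2+O(\|F\chi\|^2).\tag{8}$$

For a write action, the inner products with past writes are $\epsilon^2+O(\epsilon^6)$, and those with past reads are $O(\epsilon^7)$. Hence $F\chi=O_*(\epsilon^3)$, and (8) equals $\epsilon^2/4-t\epsilon^4/16+O_*(\epsilon^6)$. The quantity $B(t)^2/\beta^2$ has the same expansion, so the bonus is $B(t)+O_*(\epsilon^5)$. By (4),

$$\begin{aligned}
U_3(\text{write}\pm)&=G(2\pm\tfrac12)D+(B(t)-\omega_3)o+O_*(\epsilon^5),\\
U_3(\text{read}\pm)&=G(2\pm\tfrac12)D+O_*(\epsilon^4).
\end{aligned}$$

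None of these estimates is clipped. Since $B(n-1)-\omega_3=\omega_3-B(n)=\Omega(\beta\epsilon^3)$, comparing actions of equal sign proves the first claim.

Now let $\chi_\pm=\epsilon^4(\mathrm{row}_i\mp\mathrm{col}_j)$. Its inner product with a past write at $(i',j')$ is $\epsilon^7(\mathbf 1\{i'=i\}\mp\mathbf 1\{j'=j\})$. Its inner product with a past read is $O(\epsilon^8)$. Thus $F\chi_\pm=O_*(\epsilon^8)$, and (8) gives

$$\|\chi_\pm\|_{\Gamma^{-1}}^2=\frac{\epsilon^8}2-\frac{\epsilon^{14}}{16}\Big(\sum_{j'}N_{ij'}+\sum_{i'}N_{i'j}\mp2N_{ij}\Big)+O_*(\epsilon^{16}).$$

The two squared norms differ by $\epsilon^{14}N_{ij}/4+O_*(\epsilon^{16})$, and the two norms sum to $\sqrt2\epsilon^4(1+O_*(\epsilon^6))$. The bonuses therefore differ by $\kappa N_{ij}+O_*(\epsilon^{12})$. Including the track payoffs, the score of read$+$ minus the score of read$-$ is

$$Gz+\kappa\big(N_{ij}-\tfrac12\big)+O_*(\epsilon^{12}).$$

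If $|z|\le\kappa/(4G)$, this is at least $\kappa/5$ when $N_{ij}\ge1$ and at most $-\kappa/5$ when $N_{ij}=0$. For $t=n$, the corresponding single read action is thus preferred. Equation (7) follows from (6). □

## D Rejection of the optimal action

Let $\alpha_g$ be the fraction of past transitions from $y_g$ whose destination cell has $N_{ij}\ge1$. Call a regular history *armed* if it contains $n$ writes and

$$n_1,n_2\ge n,\qquad\alpha_1\ge2/3,\qquad\alpha_2\le1/6.$$

**Lemma 7 (The gate is rejected).** *After an armed history with exactly $t_*$ gate plays, the exits are preferred at $x_*$ for every price $\vartheta\ge0$.*

*Proof.* The nonzero auxiliary features at stage 2 are $p_1$, $p_2$, and $\chi_*=L(p_2-p_1)$. They occur $n_1$, $n_2$, and $t_*$ times. The samples of the last kind have zero residual.

Write $\Gamma=\Gamma_0+t_*\chi_*\chi_*^\top$, where $\Gamma_0$ is diagonal. Since $\|\chi_*\|^2_{\Gamma_0^{-1}}\le2L^2/n$, the Sherman–Morrison formula gives

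$$\Gamma^{-1}\chi_*=\gamma\,\Gamma_0^{-1}\chi_*,\qquad\gamma=\big(1+t_*\|\chi_*\|^2_{\Gamma_0^{-1}}\big)^{-1}\in[1/3,1].$$

Let $\bar\rho_g$ be the mean residual of the samples from $y_g$. By (4),

$$U_2(y_*)=(H-1)D+\gamma L\Big(\frac{n_2\bar\rho_2}{n_2+4}-\frac{n_1\bar\rho_1}{n_1+4}\Big)+b_2o+O_*(\epsilon^{21}),\tag{9}$$

where $0\le b_2\le\sqrt2\beta L/\sqrt n$. In particular, $Y_2(y_*)=(H-1)D+O_*(L)$.

The gate has its own coordinate. With $b_1=\beta/\sqrt{t_*+4}\le\beta L/\sqrt n$, its estimate is

$$U_1(\text{gate})=\frac{t_*}{t_*+4}\big(2D+Y_2(y_*)\big)+b_1o=2D+Y_2(y_*)+b_1o+O_*(\epsilon^{22}).\tag{10}$$

This equals $(H+1)D+O_*(L)$ and is not clipped. By (4), the better exit has score

$$(H+1)z+|z|/2-\zeta+O_*(\epsilon^{21}).\tag{11}$$

*Case 1: $|z|>\kappa/(4G)$.* The gate has score $(H+1)z+O_*(\epsilon^{11})$. By (11), the better exit wins by at least $\kappa/(8G)-O_*(\epsilon^{11})\ge\epsilon^{12}$.

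*Case 2: $|z|\le\kappa/(4G)$.* Lemmas 4 and 6 give $\bar\rho_g=G(\alpha_g-\frac12)D+O_*(\epsilon)$. Hence (9) becomes

$$U_2(y_*)=(H-1-\xi)D+b_2o+O_*(\epsilon^{12}),$$

where

$$\xi=\gamma LG\Big[\frac{n_1(\alpha_1-\frac12)}{n_1+4}+\frac{n_2(\frac12-\alpha_2)}{n_2+4}\Big]\ge\frac{LG}3\cdot\frac34\cdot\Big(\frac16+\frac13\Big)=\frac{LG}8.$$

Clipping leaves the reward coordinate unchanged and makes the cost coordinate at least $H-1$. Also $\vartheta\le1$, since $|z|<3/8$. Therefore

$$\sigma(Y_2(y_*))\le(H-1)z-\frac{\xi/4-b_2}{1+\vartheta}+O_*(\epsilon^{12})\le(H-1)z-\frac{LG}{64}+b_2+O_*(\epsilon^{12}).$$

By (2), $b_1+b_2\le3LG/1000$. Since $1/64-3/1000>1/80$, equation (10) shows that the gate has score at most $(H+1)z-LG/80$. As $\zeta=LG/100$, equation (11) shows that the better exit wins by at least $LG/400-O_*(\epsilon^{21})\ge\epsilon^{12}$. □

## E Final synthesis and proofs of the main results

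**Lemma 8 (Probability of failure).** *Assume (2), $K\ge\epsilon^{-130}$, and $\tau\ge K^{1/4}$. Under every price rule, with probability at least $0.9$, the planner plays an exit at $x_*$ at least $\epsilon^{106}K/4$ times.*

*Proof.* Draw in advance the following independent infinite sequences: the initial states; for each $g$, Bernoulli$(\epsilon^2)$ variables that decide whether successive sample plays at $x_g$ reach $y_g$; and for each $g$, the uniform cells reached on successive visits to $y_g$. Consider five events.

1. Every track state occurs $\epsilon^{-90}$ times as the initial state before any $x$ state does. The state $x_1$ occurs $t_-$ times before the first $x_2$ or $x_*$. The state $x_2$ occurs $t_-$ times before the first $x_*$.
2. For each $g$, the first $t_-$ Bernoulli variables contain between $n$ and $3n/2$ successes, and those with indices in $(t_-,t_+]$ contain none.
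3. At most $n/6$ of the first $\lfloor3n/2\rfloor$ entries of the second cell sequence appear among the first $n$ entries of the first.
4. The state $x_*$ starts at least $\epsilon^{106}K/2$ of the $K$ episodes.
5. In these episodes, the planner never plays outside a set that Lemma 5, the first claim of Lemma 6, or Lemma 7 declares preferred.

For disjoint sets of initial states with probabilities $p$ and $p'$, the second set occurs before the $j$th occurrence of the first with probability at most $jp'/p$. Since $t_-=O_*(\epsilon^{-2})$, event 1 fails with probability $O_*(\epsilon)$.

Event 2 fails with probability at most $O(1/n)+2/100$, by Chebyshev's inequality and a union bound. Given the first cell sequence, the count in event 3 is binomial with mean at most $0.15n$. So event 3 fails with probability $O(1/n)$. Event 4 fails with probability $O(\epsilon^{24})$, again by Chebyshev's inequality. Each episode has at most two decisions covered by event 5, so by (6) it fails with probability at most $2/K$. For large $d$, all five events hold with probability at least $0.9$.

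Assume they hold. The history is regular when the first $x$ state appears. We follow the episodes by induction. Lemma 5 keeps each sample count at most $t_+$, and event 2 then keeps $n_g\le3n/2$. Lemma 6 keeps the number of writes at most $n$. Thus the history stays regular as long as the gate has been played at most $t_*$ times.

The first $t_-$ visits to each $x_g$ play sample, and no later sample play reaches $y_g$. By event 1, all visits to $y_1$ therefore precede all visits to $y_2$, and both precede the first visit to $x_*$. The writes occur at exactly the first $n$ cell visits, all of which come from $y_1$. It follows that

$$n_1,n_2\ge n,\qquad\alpha_1\ge n/n_1\ge2/3,\qquad\alpha_2\le(n/6)/n_2\le1/6.$$

These quantities do not change after $x_*$ first appears, so from then on every regular history is armed. By Lemma 7, the number of gate plays cannot pass $t_*$. Finally, $t_*=n\epsilon^{-22}\le\epsilon^{106}K/4$, so event 4 gives the claim. □

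**Proof of Theorem 2.** For $\beta\le1/10$, use Lemma 2(3). Otherwise take $c_0=1/40000$. For large $d$ we have $G\sqrt n\ge dH/40$, so (2) holds. Let $C_1=130C_0$. Lemmas 1, 3, and 8 give

$$\mathcal R(K)\ge\frac1{4H}\cdot0.9\cdot\frac{\epsilon^{106}K}4\cdot\frac{5\zeta}4\ge\epsilon^{118}K\ge K/(dH)^{C_1}.\qquad\square$$

**Proof of Theorem 1.** Take $d_0\ge4/c_0$, and note that $\sqrt{Md^3HT}=H\sqrt{Md^3K}$.

- If $\beta\ge c_0dH$, Lemma 2(1) gives $\mathcal R(K)=\Omega(\min\{K,H\sqrt{Md^3K}\})$.
- If $\tau<K^{1/4}$, Lemma 2(2) gives $\mathcal R(K)=\Omega(K^{3/4}/H)$.
- Otherwise, Theorem 2 gives $\mathcal R(K)\ge K/(dH)^{C_1}$.

For a large absolute $C$ and $K\ge(MdH)^C$, each bound is $\Omega(H\sqrt{Md^3K})$. None of the instances depends on the price rule. □

**Proof of Corollary 1.** The lower bound is Theorem 1. For the upper bound, use the parameters of Huang and Liu (2026): $v=H^2\sqrt K$, $\eta=\sqrt K$, and $\beta$ a large absolute multiple of $dH\sqrt\iota$, where $\iota=\log(8MdTK)$. Write $(\hat V_1^k,\check W_1^k)$ for $Y_1$ at the initial state of episode $k$. For our fixed reward and cost ranges, their Lemmas 7 and 17 state that

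$$\sum_k\big(\mathbb E\hat V_1^k-V_k\big)\le\mathcal O\big(\iota\sqrt{Md^3H^3T}\big),\qquad\sum_k\big(W_k-\mathbb E\check W_1^k\big)\le\mathcal O\big(\iota\sqrt{Md^3H^3T}\big),$$

$$\sum_k\mathbb E\big[\theta^\star\check W_1^k-\hat V_1^k\big]\le\mathcal O\big(H^2\sqrt K\big).$$

Since $\theta^\star\le1$, these bounds give $\mathcal G\le\mathcal O(\iota\sqrt{Md^3H^3T})$. Lemma 1 gives $\mathcal R(K)\le\mathcal G/H$. □

**Proof of Corollary 2.** Use the instance of Theorem 1, and let $\bar c$ be the expected episode cost of a ratio-optimal policy. Every feasible policy earns at most $\theta^\star\bar c$, and the ratio-optimal policy earns exactly this amount. Thus $V^\star=\theta^\star\bar c$, and Lemma 1 gives

$$\sum_k(V^\star-V_k)+\theta^\star\sum_k(W_k-\bar c)=\mathcal G\ge H\,\mathcal R(K).$$

The claim follows from Theorem 1 and $0\le\theta^\star\le1$. □
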